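# Pareto improving processes with fixed weights: efficiency and duality for reforms of finite size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yun's two dual programs compute the efficient Pareto improving changes at a single point. We extend their efficiency and their duality to whole processes, for concave, continuously differentiable criteria on a closed convex set. If either program is run with fixed weights along a path of length $T$, no reform of size $R$ benefits everyone so much that the process gives each party less than a fraction $\Gamma(T/R)$ of that benefit. We find $\Gamma$ exactly; $\Gamma(1)=1-\frac12e^{-3/2}\approx0.888$. In high dimension, no procedure using only local information has a better guarantee. If the weights may vary, the guarantee at $T=R$ for $n\ge2$ parties falls to between $0.9/\sqrt n$ and $1/\sqrt n$. When every share ratio can be generated efficiently at each improvable point, both programs, with fixed weights, attain every positive vector of gains that some reform strictly dominates. Exchange economies with strictly positive marginal utilities satisfy this condition, and there both programs reach the utility levels of every Pareto optimum that all traders strictly prefer to the status quo.

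keywords: Pareto improvement, Nash bargaining, neutrality, exchange process

JEL Classification: C61, C78, D51, D61

## 1 Introduction

Consider $n$ countries that revise their tariffs through a long series of small agreements. Every step has to benefit all of them, and the cost of the negotiation is the total amount of change made. They settle on an equity rule at the outset and apply it at each step. At the end, they may ask whether a single reform of the same total size would have served all of them much better. They may also ask whether the commitment to one rule has put some outcomes out of reach.

Yun [16] answers the corresponding questions for one infinitesimal step. Let $K\subset R^l$ be a closed convex cone of feasible changes, and let $v_1,\dots,v_n$ be the gradients of the criteria. A direction $d\in K$ is *Pareto improving* if $v_i\cdot d>0$ for all $i$. It is *efficient* if no $d'\in K$ of the same length has $v_i\cdot d'>v_i\cdot d$ for all $i$. Write $\Delta$ for the unit simplex in $R^n$, $\Delta^\circ$ for its relative interior, $D$ for the unit ball, and $\pi_K$ for the projection on $K$.

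**Program 1.** Given shares $s\in\Delta^\circ$, choose $\mu\in\Delta$ to minimize $|\pi_K\sum_i\mu_iv_i/s_i|$, and move in the direction of this projected vector.

**Program 2.** Given exponents $\lambda\in\Delta^\circ$, choose $d\in K\cap D$, with $v_i\cdot d\ge0$ for all $i$, to maximize $\prod_i(v_i\cdot d)^{\lambda_i}$.

The main results of [16] (Theorems 3, 4 and 7) say that the programs yield efficient Pareto improving directions, that every such direction arises from Program 1, and that the programs yield the same direction when strictly positive weights are suitably matched. The matching depends on the point. Replicating a process in this way therefore takes new weights at every instant.

Efficiency at each instant also does not add up to efficiency of the whole. Take one criterion $x_1+x_2$ and the constraint $x_1\le1$. Steepest ascent from the origin goes to $(1,1)$ and then to $(1,2)$, gaining $3$ over a length of $1+\sqrt2$. A straight move of that length gains about $3.197$.

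We determine how large this loss can be when the criteria are concave and the feasible set is convex. Define

$$
\Gamma(\theta)=\begin{cases}\theta,&0\le\theta\le\frac12,\\[2pt] 1-\frac12\exp\left(\frac12-2\theta^2\right),&\theta\ge\frac12.\end{cases}\tag{1}
$$

This function increases strictly from $0$ towards $1$. Our results are as follows.

* **Efficiency (Theorem 4).** Run either program with fixed weights for a length $T$. Against any Pareto improving reform of size at most $R$, some party has obtained at least the fraction $\Gamma(T/R)$ of what that reform offers it. The bound involves no curvature, rank or dimension. It holds for every fixed concave, homogeneous equity criterion of the kind defined below.
* **Varying weights (Theorem 5).** For arbitrary efficient Pareto improving processes with $n\ge2$, the worst value of this fraction at $T=R$ lies between $0.9/\sqrt n$ and $1/\sqrt n$.
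* **Converse and duality (Theorem 7).** Suppose every share ratio can be generated efficiently wherever an improvement is possible. Then each program, with fixed weights, can give *every* party exactly the fraction $\Gamma(\theta)$ of its gain from a given Pareto improving reform $y$, within length $\theta|y|$. For example, 99% is reached within length $1.49|y|$. The hypothesis on share ratios is necessary for exact replication at interior points (Proposition 8).
* **Optimality (Theorem 9).** As the dimension grows, no procedure that learns the criteria only near its own path can guarantee more than $\Gamma(T/R)$, for any value of $T/R$. This includes procedures with memory and procedures that accept temporary losses.

Champsaur [5] and Cornet [6] prove neutrality theorems for planning procedures of the MDP type: suitable constant shares lead to any individually rational Pareto optimum. Cassese and Pin [4] study a related map from networks to limits of trade. We take from the first two papers the idea of a fixed point argument on the weights. Their results do not address efficiency in the present sense, and the MDP process lacks it [16]; see [8] for its relation to gradient processes.

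Attouch, Garrigos and Goudou [1] prove existence and convergence for the process of Program 1 with equal shares. Program 2 reappears in multi-task learning in Navon et al. [13]. Hu, Ho and Yu [11] and Zhao [17] give convergence rates for it in terms of iterations and smoothness constants.

For a single criterion, lengths of steepest descent curves are bounded in [7], [10] and [12]. Gruntkowska et al. [9] and Richtárik and Li [15] analyze repeated optimization over balls. Like these authors, we use the fact that the distance to a better point decreases along the process. Our lower bound adapts the adversary method of Nemirovski and Yudin [14], used for local oracles by Carmon et al. [3], to a cost measured by distance travelled. To our knowledge, the exact function $\Gamma$, its optimality, and the results for several parties are new.

Section 3 applies the theorems to exchange economies, gives a tariff example, and treats negotiating rounds of finite size.

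### 1.1 Mathematical Preliminaries

An *economy* consists of a closed convex set $X\subset R^l$ containing the status quo $0$, and criteria $u=(u_1,\dots,u_n)$ that are concave and continuously differentiable on an open convex set containing $X$. We normalize $u(0)=0$, so that $u(x)$ is the vector of gains. We write $g\gg g'$ if $g_i>g'_i$ for all $i$.

Let $v_i(x)$ be the gradient of $u_i$, and let $V(x)d=(v_i(x)\cdot d)_i$. The cone of feasible changes $K(x)$ is the closure of $\bigcup_{c>0}c(X-x)$. A point is *stationary* if it has no Pareto improving direction. By concavity, $x$ is stationary if and only if no $y\in X$ has $u(y)\gg u(x)$. The set $\Omega$ of non-stationary points is open in $X$. A point $x$ is *Pareto optimal* if $y\in X$ and $u(y)\ge u(x)$ imply $u(y)=u(x)$.

For a closed convex cone $K$ and $z\in K$, we have the standard relations

$$
w\cdot z\le\pi_Kw\cdot z,\qquad w\cdot\pi_Kw=|\pi_Kw|^2,\qquad|\pi_Kw-\pi_Kw'|^2\le(\pi_Kw-\pi_Kw')\cdot(w-w').\tag{2}
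$$

We use the following parts of Lemmas 1 and 2 of [16], valid at any non-stationary point.

* **(Y1)** A Pareto improving $d$ is efficient if and only if $d=\pi_K\sum_i\alpha_iv_i$ for some $\alpha\ge0$.
* **(Y2)** If $\mu$ solves Program 1, then $v=\pi_K\sum_i\mu_iv_i/s_i$ is non-zero, and $v_i\cdot v\ge s_i|v|^2$, with equality when $\mu_i>0$.
* **(Y3)** The solution $d$ of Program 2 is a Pareto improving unit vector, and $d=\pi_K\sum_i\lambda_iv_i/(v_i\cdot d)$.

An *equity criterion* is a continuous, concave function $W:R^n_+\to R_+$, homogeneous of degree one, with $W(g)>0$ exactly when $g\gg0$. It is superadditive and hence non-decreasing. For $x\in\Omega$, put

$$
m(x)=\max\{W(V(x)d): d\in K(x)\cap D,\ V(x)d\ge0\}>0.
$$

The maximizers form a convex set of unit vectors, so there is only one. We call it the *$W$-direction*. It is Pareto improving and efficient. The two main examples are

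$$
P_s(g)=\min_i g_i/s_i,\qquad N_\lambda(g)=\prod_ig_i^{\lambda_i}.
$$

The $N_\lambda$-direction solves Program 2. The $P_s$-direction is the vector $v/|v|$ of Program 1. Indeed, (2) gives $\min_i v_i\cdot d/s_i\le v\cdot d\le|v|$ for $d\in K\cap D$, and $v/|v|$ attains this bound by (Y2).

A *process of length $T$* is a Lipschitz path $x:[0,T]\to X$ with $x(0)=0$ and $|x'|=1$ almost everywhere. It is *efficient and Pareto improving* if $x'(t)$ is such a direction at $x(t)$ for almost all $t$. It is a *$W$-process* if $x'(t)$ is the $W$-direction for almost all $t$. In both cases all gains increase strictly, so $x(t)\in\Omega$ for $t<T$. We do not assume that $W$ determines a unique process.

For a path $x$ on $[0,T]$, its *efficiency against reforms of size $R$* is

$$
E(x,R)=\inf\Big\{\max_i\frac{u_i(x(T))}{u_i(y)}\ :\ y\in X,\ |y|\le R,\ u(y)\gg0\Big\}.
$$

Thus $E(x,T)\ge1$ means that no reform of the same size is strictly better for everyone.

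Finally, we use the theorem on self-contracted curves [7], [12]. There is a constant $C_l$ with this property: if a Lipschitz curve in $R^l$ satisfies $|x(t_2)-x(t_3)|\le|x(t_1)-x(t_3)|$ whenever $t_1\le t_2\le t_3$, then its length is at most $C_l$ times its diameter.

## 2 Main Results

The first lemma compares a local direction with a reform of any size. The second adds up such comparisons along a path. The third constructs processes.

**Lemma 1** *Let $d$ be the $W$-direction at $x\in\Omega$, and let $y\in X$ satisfy $u(y)\ge u(x)$. Then*

$$
W(u(y)-u(x))\le m(x)\,d\cdot(y-x).\tag{3}
$$

*A $W$-process whose final gains are at most $u(y)$ has length at most $2C_l|y|$.*

**Proof.** Let $z=y-x$. Then $z\in K(x)$ and $V(x)z\ge u(y)-u(x)\ge0$. For $\varepsilon>0$, superadditivity and the definition of $m$ give

$$
m(x)+\varepsilon W(V(x)z)\le W(V(x)(d+\varepsilon z))\le m(x)|d+\varepsilon z|.
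$$

Subtracting $m(x)$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ proves (3).

By (3), the distance from a $W$-process to $y$ does not increase as long as $u(x(t))\le u(y)$. So the process stays in the ball of radius $|y|$ about $y$. The same observation with $x(t_3)$ in place of $y$ shows that the process is self-contracted. ■

Write $\Psi(\theta)=-\ln(1-\Gamma(\theta))$.

**Lemma 2** *Let $\rho:[0,T]\to(0,\infty)$ be 1-Lipschitz with $\rho(0)\le R$. Let $h\ge0$ be measurable, with $h\cdot(-\rho\rho')\ge1$ almost everywhere. Then $\int_0^Th\ge\Psi(T/R)$.*

**Proof.** Almost everywhere, $a=-\rho'$ lies in $(0,1]$. For $0<c\le2R$, define

$$
Q(r)=\frac1r-\frac2c\quad(r\le c),\qquad Q(r)=-\frac r{c^2}\quad(r\ge c).
$$

We claim that $1/(ra)\ge2/c+Q(r)a$. For $r\ge c$, this is the inequality of the arithmetic and geometric means. For $r\le c$, the difference of the two sides is $(1-a)\left[\frac{1+a}{ra}-\frac2c\right]\ge0$.

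The function $Q$ is positive below $c/2$ and negative above it. Integrating the claim, we obtain

$$
\int_0^Th\ \ge\ \frac{2T}c+\int_{\rho(T)}^{\rho(0)}Q\ \ge\ \frac{2T}c+\int_{c/2}^RQ.
$$

Let $\theta=T/R$. If $\theta\le\frac12$, choose $c=2(R-T)\ge R$. The right side is then $-\ln(1-\theta)$. If $\theta\ge\frac12$, choose $c=R^2/(2T)\le R$. The right side is then

$$
4\theta^2+(\ln2-1)-\frac{R^2-c^2}{2c^2}=2\theta^2-\frac12+\ln2 .
$$

In both cases it equals $\Psi(\theta)$. ■

The $W$-direction may be discontinuous at the boundary of $X$, so we approximate it. Let $\Lambda\subset R^n$ be compact, possibly a single point. Let $W_\lambda$, $\lambda\in\Lambda$, be equity criteria that are jointly continuous in $(\lambda,g)$, and let $m(x,\lambda)$ be the corresponding values. For $p\in\Omega\times\Lambda$, put

$$
m_k(p)=\inf_{p'\in\Omega\times\Lambda}\{m(p')+k|p-p'|\}-1/k.
$$

These functions are Lipschitz, increase with $k$, and are smaller than $m$.

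A 1-Lipschitz path $x:[0,T]\to X$ is *$(k,\lambda)$-admissible* if $x(t)\in\Omega$ for $t<T$ and, almost everywhere, $V(x)x'\ge0$ and $W_\lambda(V(x)x')\ge m_k(x,\lambda)$. A $W_\lambda$-process is admissible for every $k$. When taking limits, we extend paths as constants beyond their final times.

**Lemma 3** *(a) For each $k$, there is a locally Lipschitz field $f_k$ on $\Omega\times\Lambda$ such that*

$$
f_k(x,\lambda)\in K(x)\cap D,\qquad V(x)f_k(x,\lambda)\gg0,\qquad W_\lambda(V(x)f_k(x,\lambda))\ge m_k(x,\lambda).
$$

*(b) Let $x_k$ be $(k,\lambda^k)$-admissible on $[0,T_k]$. Suppose $\lambda^k\to\lambda$, $T_k\to T$, and $x_k\to x$ uniformly along a subsequence. If $x(t)\in\Omega$ for $t<T$, then $x'$ is the $W_\lambda$-direction almost everywhere on $[0,T]$.*

*(c) Any $W$-process of length at most $T$, including the one of length zero, extends to a $W$-process that has length $T$ or is shorter and ends at a stationary point.*

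**Proof.** (a) Call a pair $(c,z)\in(0,\infty)\times X$ usable at $x$ if $|c(z-x)|<1$ and $V(x)(z-x)\gg0$. This is an open condition on $x$. The $W_\lambda$-direction is a limit of vectors $c(z-x)$ with $(c,z)$ usable. Hence $m(x,\lambda)$ is the supremum of $W_\lambda(cV(x)(z-x))$ over usable pairs. In particular $m$ is lower semicontinuous, so $m_k\uparrow m$.

For each pair, take the open set of $(x,\lambda)$ at which it is usable and $W_\lambda(cV(x)(z-x))>m_k(x,\lambda)$. These sets cover $\Omega\times\Lambda$. Let $\{\psi_j\}$ be a locally finite, locally Lipschitz partition of unity subordinate to the cover, with associated pairs $(c_j,z_j)$. Put

$$
f_k(x,\lambda)=\sum_j\psi_j(x,\lambda)\,c_j(z_j-x).
$$

All the required properties are preserved by convex combinations.

(b) Fix $0<a<b<T$ and $j$. For large $k$, Jensen's inequality gives

$$
W_{\lambda^k}\big(u(x_k(b))-u(x_k(a))\big)\ge\int_a^bm_j(x_k(t),\lambda^k)\,dt.
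$$

This passes to the limit, as does the monotonicity of the gains. Suppose $x$ is differentiable at $a$. Divide by $b-a$, let $b\downarrow a$, and then let $j\to\infty$. We obtain $V(x(a))x'(a)\ge0$ and $W_\lambda(V(x(a))x'(a))\ge m(x(a),\lambda)$. Since $x'(a)\in K(x(a))\cap D$, it is the maximizer.

(c) By Nagumo's theorem [2], a locally Lipschitz field on $\Omega$ with values in $K(x)$ has solutions that remain in $\Omega$. They are unique, depend continuously on parameters, and continue as long as they stay in a compact subset of $\Omega$.

From a given point of $\Omega$, the solutions of $x'=f_k$ thus exist on a common interval and stay in a common compact subset of $\Omega$. By the Arzelà–Ascoli theorem and (b), a $W$-process can be prolonged from any non-stationary point. Now take a maximal extension of length at most $T$. It includes its endpoint because it is 1-Lipschitz. If its length is less than $T$, that endpoint must be stationary. ■

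We can now state the efficiency theorem.

**Theorem 4** *Let $x$ be a $W$-process of length $T>0$; in particular, it may be generated by Program 1 with fixed shares or by Program 2 with fixed exponents. Let $R>0$ and $\theta=T/R$. Then*

$$
E(x,R)\ge\Gamma(\theta).\tag{4}
$$

*More precisely, if $y\in X$, $|y|\le R$ and $u(y)\gg u(x(T))$, then*

$$
W\big(u(y)-u(x(T))\big)\le(1-\Gamma(\theta))\,W(u(y)).\tag{5}
$$

*For $W=N_\lambda$ and such a $y$, the numbers $H_i=-\ln\big(1-u_i(x(T))/u_i(y)\big)$ also satisfy*

$$
\sum_i\frac{\lambda_i}{H_i}\le\frac1{\Psi(\theta)}.\tag{6}
$$

*In that case every party $i$ obtains at least the fraction $1-(1-\Gamma(\theta))^{\lambda_i}$ of $u_i(y)$.*

**Proof.** Let $\rho(t)=|y-x(t)|$ and $w(t)=W(u(y)-u(x(t)))$. Both are positive. Both are Lipschitz, since $W$ is locally Lipschitz on the open orthant. Superadditivity gives

$$
w(t)-w(t+\delta)\ge W\big(u(x(t+\delta))-u(x(t))\big),
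$$

so $-w'\ge m(x)$ almost everywhere. By Lemma 1,

$$
w\le m(x)\,x'\cdot(y-x)\le(-w')(-\rho\rho').\tag{7}
$$

Lemma 2 with $h=-w'/w$ gives $\ln(w(0)/w(T))\ge\Psi(\theta)$, which is (5).

Suppose (4) fails. Then $u(x(T))\le a\,u(y)$ for some $y\in X$ with $|y|\le R$ and $u(y)\gg0$, and some $a<\Gamma(\theta)$. Hence $W(u(y)-u(x(T)))\ge(1-a)W(u(y))$, contrary to (5).

For (6), put

$$
h_i=\frac{v_i(x)\cdot x'}{u_i(y)-u_i(x)}>0,\qquad\text{so that}\qquad\int_0^Th_i=H_i.\tag{8}
$$

By (Y3), (2) and concavity,

$$
-\rho\rho'=x'\cdot(y-x)\ge\sum_i\lambda_i\frac{v_i\cdot(y-x)}{v_i\cdot x'}\ge\sum_i\frac{\lambda_i}{h_i}.
$$

So Lemma 2 applies to the harmonic mean $h=(\sum_i\lambda_i/h_i)^{-1}$. This mean is concave and homogeneous of degree one. Jensen's inequality therefore gives $(\sum_i\lambda_i/H_i)^{-1}\ge\int h\ge\Psi(\theta)$. In particular $H_i\ge\lambda_i\Psi(\theta)$, which is the last assertion. ■

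For linear criteria on a cone, each program generates a ray. Taking $R=2T$ in (4) and halving $y$ then gives $E(x,T)\ge1$. This is the efficiency statement of [16].

By [16, Theorem 4], every efficient Pareto improving process is generated by Program 1 with weights that vary over time. The next theorem measures the cost of this freedom.

**Theorem 5** *Let $n\ge2$. Every efficient Pareto improving process of length $T>0$ satisfies*

$$
E(x,T)\ge\frac3{4\sqrt{n\ln2}}>\frac{0.9}{\sqrt n}.
$$

*There are such processes, with linear criteria, for which $E(x,T)$ is arbitrarily close to $1/\sqrt n$.*

**Proof.** First let $y\in X$ satisfy $|y|\le R$ and $u(y)\gg u(x(T))$. Define $h_i$ by (8), and let $h=\max_ih_i$. By (Y1), $x'=\pi_K\sum_i\alpha_iv_i$ with $\alpha\ge0$. By (2), $\sum_i\alpha_iv_i\cdot x'=1$, and

$$
-\rho\rho'\ge\sum_i\alpha_i(u_i(y)-u_i(x))\ge\frac1h\sum_i\alpha_iv_i\cdot x'=\frac1h.
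$$

Since $h\le\sum_ih_i$, Lemma 2 yields

$$
\prod_i\Big(1-\frac{u_i(x(T))}{u_i(y)}\Big)\le1-\Gamma(T/R).\tag{9}
$$

Now let $y\in X$, $|y|\le T$ and $u(y)\gg0$, and put $a=\max_iu_i(x(T))/u_i(y)$. If $a\ge3/4$, the bound holds because $n\ln2>1$. Otherwise let $\kappa=4a/3<1$. Concavity gives $u(x(T))\le\frac34u(\kappa y)$. Applying (9) to $\kappa y$, with $R=\kappa T$, we get

$$
4^{-n}\le1-\Gamma(1/\kappa)\le e^{-2/\kappa^2}.
$$

So $\kappa^2\ge1/(n\ln2)$, as required.

For the example, let $X=R^n$ and $u_i(x)=x_i$. Every strictly positive direction is efficient and Pareto improving. For $i=1,\dots,n$ in turn, move a distance $T/n$ in a strictly positive direction close to the $i$-th axis. Each party gains nearly $T/n$. The reform $(T/\sqrt n,\dots,T/\sqrt n)$ has size $T$ and is the best one with equal gains. So $E(x,T)$ is close to $1/\sqrt n$. ■

### 2.1 Share ratios of total gains

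A Pareto improving direction $d$ *generates* $s\in\Delta^\circ$ if $V(x)d$ is a positive multiple of $s$. We call the economy *flexible* if, at every $x\in\Omega$, every $s\in\Delta^\circ$ is generated by some efficient Pareto improving direction. This is Condition F of [16], required for all shares and all non-stationary points.

In a flexible economy, the $P_s$-direction generates $s$. Indeed, an efficient unit direction that generates $s$ must maximize $P_s$, since a larger value would be strictly better for everyone.

The next lemma shows that a party with a small exponent cannot gain quickly. The bound remains valid arbitrarily close to stationary points.

**Lemma 6** *In a flexible economy, the $N_\lambda$-direction $d$ at $x\in\Omega$ satisfies $v_i\cdot d\le\sqrt{\lambda_i}\,|v_i|$ for every $i$.*

**Proof.** Let $g=V(x)d$. By (Y3), $d=\pi_K\sum_j\alpha_jv_j$ with $\alpha_j=\lambda_j/g_j$. Fix $i$ and $\eta\in(0,1)$. By flexibility and rescaling, there is an efficient Pareto improving $\tilde d$ with $v_i\cdot\tilde d=\eta g_i$ and $v_j\cdot\tilde d=g_j$ for $j\ne i$. By (Y1), $\tilde d=\pi_K\sum_j\beta_jv_j$ with $\beta\ge0$. Then (2) gives

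$$
|d-\tilde d|^2\le\sum_j(\alpha_j-\beta_j)\,v_j\cdot(d-\tilde d)=(\alpha_i-\beta_i)(1-\eta)g_i\le\lambda_i.
$$

Hence $(1-\eta)g_i=v_i\cdot(d-\tilde d)\le\sqrt{\lambda_i}\,|v_i|$. Let $\eta\to0$. ■

The following theorem is both the converse of Theorem 4 and the duality theorem for processes.

**Theorem 7** *Let the economy be flexible. Let $y\in X$ and $0\ll\gamma\le u(y)$. Assume either that $\gamma\ll u(y)$, or that every stationary point is Pareto optimal. Then:*

*(a) Program 1, with the fixed shares $s=\gamma/\sum_i\gamma_i$, generates a process that ends with gains exactly $\gamma$.*

*(b) Program 2, with some fixed $\lambda\in\Delta^\circ$, generates a process that ends with gains exactly $\gamma$.*

*(c) If $\gamma\le\Gamma(\theta)u(y)$, both processes have length at most $\theta|y|$.*

**Proof.** Let $L=2C_l|y|$, the bound in Lemma 1.

(a) By Lemma 3(c), there is a $P_s$-process that has length $L+1$ or ends at a stationary point. By flexibility, its gains have the form $\tau(t)\gamma$, with $\tau$ continuous and $\tau(0)=0$. If $\tau$ stayed below $1$, the endpoint would be strictly dominated by $y$ and the length would be at most $L$. This is impossible, so $\tau$ reaches $1$. Stop the process there.

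(b) Let $B$ bound every $|v_i|$ on $\{x\in X:|x|\le L\}$. Choose $\varepsilon\in(0,1/n)$ with

$$
\sqrt\varepsilon\,BL<\tfrac12\min_i\gamma_i,\tag{10}
$$

and let $\Lambda=\{\lambda\in\Delta:\lambda_i\ge\varepsilon\text{ for all }i\}$. We apply Lemma 3 to the family $N_\lambda$, $\lambda\in\Lambda$.

Suppose first that $\gamma\ll u(y)$. Then $Z=\{x\in X:|x|\le L+1,\ u(x)\le\gamma\}$ is a compact subset of $\Omega$. For each $k$ and $\lambda$, solve $x'=f_k(x,\lambda)$ from $0$, and stop when

$$
\max\Big\{\frac t{L+1},\ \max_i\frac{u_i(x(t))}{\gamma_i}\Big\}=1.\tag{11}
$$

Until then the solution stays in $Z$. The left side of (11) is strictly increasing in $t$ and jointly continuous in $(t,\lambda)$. So the stopping time is continuous in $\lambda$. So is the vector $G^k(\lambda)$ whose entries are the final ratios $u_i/\gamma_i$.

Let $\pi_\Lambda$ be the projection on $\Lambda$. By Brouwer's theorem, the map $\lambda\mapsto\pi_\Lambda(\lambda-G^k(\lambda))$ has a fixed point $\lambda^k$. It satisfies $G^k(\lambda^k)\cdot(\mu-\lambda^k)\ge0$ for all $\mu\in\Lambda$. Shifting weight away from a party $i$ with $\lambda^k_i>\varepsilon$ shows that $G_i^k(\lambda^k)=\min_jG_j^k(\lambda^k)$.

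Pass to a subsequence along which the weights, the stopping times and the paths converge. The limit path lies in $Z$. By Lemma 3(b), it is an $N_\lambda$-process $x$ of some length $T$, with $\lambda\in\Lambda$. Put $G_i=u_i(x(T))/\gamma_i$. We have three facts.

* By Lemma 1, $T\le L$. So (11) gives $\max_iG_i=1$.
* If $\lambda_i=\varepsilon$, Lemma 6 and (10) give $G_i\le\sqrt\varepsilon BL/\gamma_i<1$.
* If $\lambda_i>\varepsilon$, then $\lambda_i^k>\varepsilon$ for large $k$, so $G_i=\min_jG_j$.

A party with $G_i=1$ must therefore have $\lambda_i>\varepsilon$, and its ratio is the smallest one. Hence all $G_i$ equal $1$.

Suppose now that stationary points are Pareto optimal. Apply the argument just given to the targets $(1-1/j)\gamma$, $j\ge2$. By (10), the same $\varepsilon$ serves for all of them. The resulting processes have lengths at most $L$ and exponents in $\Lambda$. A subsequence converges to a path $x$ on $[0,T]$ with $u(x(t))\le\gamma$ and $u(x(T))=\gamma$, and the exponents converge to some $\lambda\in\Lambda$.

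Let $t_1$ be the first time at which $x$ is stationary, or $t_1=T$ if there is none. By Lemma 3(b), $x$ is an $N_\lambda$-process on $[0,t_1]$. If $x(t_1)$ is stationary, it is Pareto optimal, and $u(x(t_1))\le\gamma\le u(y)$ forces $u(x(t_1))=\gamma$. So in either case the gains at $t_1$ are $\gamma$.

(c) If either process has length $T$, Theorem 4 gives $\Gamma(T/|y|)\le\max_i\gamma_i/u_i(y)\le\Gamma(\theta)$. Hence $T\le\theta|y|$. ■

In particular, consider a flexible economy whose stationary points are Pareto optimal. The final gains of *any* Pareto improving process are then reproduced by one constant vector of shares, and also by one constant vector of exponents. We do not claim that these exponents are unique.

Flexibility is also necessary, in the following sense.

**Proposition 8** *Suppose $0$ is non-stationary and interior to $X$, and no efficient Pareto improving direction at $0$ generates $s\in\Delta^\circ$. Then for all small $\tau>0$, some reform has gains strictly above $\tau s$, but no efficient Pareto improving process ends with gains $\tau s$.*

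**Proof.** The first claim holds because $0\in\Omega$. For the second, consider the compact convex sets

$$
A(x)=\Big\{V(x)\sum_i\mu_iv_i(x):\mu\in\Delta\Big\}.
$$

Since $0$ is non-stationary, no convex combination of the $v_i(0)$ vanishes. The identity $\mu\cdot V\sum_i\mu_iv_i=|\sum_i\mu_iv_i|^2$ then shows that $0\notin A(0)$. By (Y1) and the hypothesis, $A(0)$ contains no positive multiple of $s$ either. So there is a vector $p$ with $p\cdot s\ge0$ and $p\cdot a<0$ on $A(0)$.

By continuity, there are $r,\chi>0$ such that every $x$ with $|x|\le r$ is interior to $X$, has $p\cdot a<0$ on $A(x)$, and has $|\sum_i\mu_iv_i(x)|\ge\chi$ for all $\mu\in\Delta$.

For almost all $t\le r$, an efficient Pareto improving process has $x'=\sum_i\alpha_iv_i$ with $\alpha\ge0$ and $0<\sum_i\alpha_i\le1/\chi$. Therefore $p\cdot V(x)x'<0$. Also $\sum_iv_i\cdot x'\ge\chi$, because $\sum_i\alpha_iv_i\cdot x'=1$. So a process of positive length at most $r$ ends with $p\cdot u<0$, and a longer one ends with $\sum_iu_i\ge\chi r$. Neither ends with gains $\tau s$ when $\tau<\chi r$. ■

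For $X=R^l$, flexibility is thus equivalent to the attainability, from every status quo, of all strictly dominated positive gains by efficient Pareto improving processes.

### 2.2 Procedures that use local information

The two programs are myopic. We show that memory and exploration cannot improve their worst case.

Fix $n$, $l$ and $T$, and let $X=R^l$. A *piecemeal procedure* assigns to each list $u$ of criteria a non-empty set of 1-Lipschitz paths $x:[0,T]\to R^l$ with $x(0)=0$, subject to one requirement:

> If $x$ is assigned to $u$, and $\tilde u=u$ on a neighborhood of $x([0,t])$, then some path assigned to $\tilde u$ coincides with $x$ on $[0,t]$.

The procedure may depend on $T$ and $R$, and its paths need not be Pareto improving.

By Lemma 3(c), the $W$-processes form a piecemeal procedure if they are held constant after reaching a stationary point. All their paths have $E(x,R)\ge\Gamma(T/R)$. This follows from Theorem 4, or from the fact that $E\ge1$ at a stationary endpoint.

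**Theorem 9** *Let $T,R,\eta>0$ and $n\ge1$. If $l$ is large enough, then for every piecemeal procedure there are criteria $u$, and a path $x$ assigned to them, with*

$$
E(x,R)\le\Gamma(T/R)+\eta.
$$

*So $\Gamma$ is the best guarantee that holds in all dimensions, and both programs attain it for every $T/R$.*

**Proof.** All $n$ criteria will be the same function. Let $\theta=T/R$, and let $\nu_0$ be a unit vector. If $\theta\le\frac12$, take the function $\nu_0\cdot x$ and the reform $R\nu_0$. The path gains at most $T$, and the reform gains $R$.

Let $\theta>\frac12$. For a large integer $J$, put

$$
c=\frac{R^2}{2T},\qquad S=T-\frac c2>0,\qquad\delta=\frac SJ,\qquad q=\frac c{c+\delta},\qquad\sigma=\sqrt{1-q^2}.
$$

Let $r_k=c(1-q^k)$ and $b_k=\sigma(r_k+\delta)$. Note that $r_{k+1}=q(r_k+\delta)$. Take a small $\varepsilon>0$, set $\omega=(J+1)\varepsilon$, and assume $l>J+T/\varepsilon$.

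For $k=0,\dots,J$, we construct orthonormal vectors $e_0,\dots,e_{k-1},\nu_k$ and a path $x^k$ assigned to the function

$$
U^k(x)=\nu_0\cdot x-\frac1\omega\sum_{j<k}\big(\max\{0,\ e_j\cdot x-b_j-\omega\}\big)^2,
$$

in such a way that

$$
\nu_k\cdot x^k(t)\le r_k+k\varepsilon\qquad\text{for }0\le t\le k\delta.\tag{12}
$$

Each $U^k$ is concave and continuously differentiable, and $U^k(0)=0$. For $k=0$, any path assigned to $U^0$ will do.

Given stage $k<J$, choose a unit vector $z$ orthogonal to $e_0,\dots,e_{k-1},\nu_k$ and to the points $x^k(j\varepsilon)$, $1\le j\le T/\varepsilon$. Then $|z\cdot x^k(t)|\le\varepsilon$ for all $t$. Put

$$
e_k=\sigma\nu_k+qz,\qquad\nu_{k+1}=q\nu_k-\sigma z.
$$

The enlarged family is orthonormal, and $\nu_k=\sigma e_k+q\nu_{k+1}$.

For $t\le(k+1)\delta$, the speed limit and (12) give $\nu_k\cdot x^k(t)\le r_k+\delta+k\varepsilon$. Hence, for these $t$,

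$$
e_k\cdot x^k(t)\le b_k+(k+1)\varepsilon<b_k+\omega,\qquad\nu_{k+1}\cdot x^k(t)\le r_{k+1}+(k+1)\varepsilon.
$$

By the first inequality, $U^{k+1}=U^k$ near $x^k([0,(k+1)\delta])$. So some path $x^{k+1}$ assigned to $U^{k+1}$ coincides with $x^k$ on that interval. The second inequality is (12) for $k+1$.

Now let $U=U^J$ and $x=x^J$, and define

$$
y=\sum_{k<J}b_ke_k+(r_J+c)\nu_J.
$$

We have $\nu_0=\sum_{k<J}\sigma q^ke_k+q^J\nu_J$. Since $T-J\delta=c/2$, (12) gives $\nu_J\cdot x(T)\le r_J+c/2+\omega$. Also, for any real $\xi$,

$$
\sigma q^k\xi-\omega^{-1}\big(\max\{0,\xi-b_k-\omega\}\big)^2\le\sigma q^kb_k+2\omega.
$$

Adding these bounds, we obtain

$$
U(x(T))\le\nu_0\cdot y-\tfrac12cq^J+(2J+1)\omega.\tag{13}
$$

Let $J\to\infty$, and write $\zeta=e^{-S/c}$. Then $q^J\to\zeta$ and $\sigma^2/\delta\to2/c$. The Riemann sums converge:

$$
\nu_0\cdot y=\sum_{k<J}\sigma^2q^k(r_k+\delta)+q^J(r_J+c)\ \longrightarrow\ 2\int_0^Se^{-t/c}(1-e^{-t/c})\,dt+c\zeta(2-\zeta)=c,
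$$

$$
|y|^2=\sum_{k<J}\sigma^2(r_k+\delta)^2+(r_J+c)^2\ \longrightarrow\ 2c\int_0^S(1-e^{-t/c})^2dt+c^2(2-\zeta)^2=2cS+c^2=R^2.
$$

Let $y'=\min\{1,R/|y|\}\,y$. Then $|y'|\le R$. All penalty terms vanish at $y'$, so $U(y')=\nu_0\cdot y'\to c$.

Choose $J$ large and then $\varepsilon$ small; these choices do not depend on the procedure. By (13), $U(x(T))/U(y')\le1-\zeta/2+\eta$. Finally, $S/c=2\theta^2-\frac12$, so $1-\zeta/2=\Gamma(\theta)$. ■

The numbers $|y'|$ and $U(y')$ do not depend on the procedure, so announcing them in advance would not help it. An economy with one criterion is flexible. Hence the length bound in Theorem 7(c) cannot be improved either.

## 3 Applications and Examples

### 3.1 Exchange Processes

Let $n$ traders share a fixed stock of finitely many goods. Trader $i$ consumes a bundle $x_i\ge\underline x_i$, where $\underline x_i$ is a given lower bound. The utility $U_i(x_i)$ is concave and continuously differentiable on a neighborhood of the bundles feasible for $i$, and its gradient $V_i$ is strictly positive there. We measure changes from an initial allocation. Allocations on the boundary are allowed.

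Yun [16] observes that the MDP process delivers any share ratio but is not efficient in general. In these economies the two properties are compatible, both at each step and for the process as a whole.

**Corollary 10** *Such an exchange economy is flexible, and its stationary points are Pareto optimal. Let $y$ be a Pareto optimal allocation that every trader strictly prefers to the initial one. Then Program 1 with fixed shares and Program 2 with suitable fixed exponents each generate a process of finite length that ends at the utility levels of $y$. If the utilities are strictly concave, these processes end at $y$.*

**Proof.** Fix a non-stationary allocation and $s\in\Delta^\circ$. The cone $K$ consists of the trades $z$ with $\sum_iz_i=0$ and with $z_i^h\ge0$ whenever trader $i$ is at the lower bound for good $h$. Let $\mu$ solve Program 1, put $\alpha_i=\mu_i/s_i$, and let $z=\pi_K(\alpha_1V_1,\dots,\alpha_nV_n)$.

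By the Kuhn–Tucker conditions, there are multipliers $p^h$ such that $z_i^h=\alpha_iV_i^h-p^h$ when $i$ is above the bound for good $h$. When $i$ is at the bound, $z_i^h$ is the positive part of this number.

Suppose $\mu_i=0$. By (Y2), $V_i\cdot z_i>0$, so $z_i^h>0$ for some $h$. Then $p^h<0$, which makes $z_j^h>0$ for every $j$. This contradicts $\sum_jz_j^h=0$. So $\mu\gg0$, and by (Y2) the efficient direction $z$ generates $s$. The economy is flexible.

Suppose one allocation is weakly better than another for all traders and strictly better for trader $i$. Then it gives $i$ more than the lower bound of some good. Dividing a little of that good among the others makes everyone strictly better off than at the second allocation. Thus stationary points are Pareto optimal.

Theorem 7 now applies with $\gamma=u(y)$. Under strict concavity, no other allocation has the utility levels of $y$, since the midpoint of the two would dominate $y$. ■

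### 3.2 A Numerical Example with Two Tariffs

Without flexibility, even approximate replication can fail. Let $x_1$ and $x_2$ be cuts in two tariffs. The gains of two countries are $u_1=x_1$ and $u_2=x_1+x_2$. A revenue requirement imposes $x_1+0.01x_2\le1$.

Every boundary point is stationary, because $0.99v_1+0.01v_2=(1,0.01)$ is the outward normal. In the interior, (Y1) shows that efficient Pareto improving directions satisfy $0\le d_2\le d_1$. So every efficient Pareto improving process has $0\le x_2\le x_1\le1$, and it gives country 2 at most $2$.

The feasible reform $y=(0.5,50)$ gives gains $(0.5,50.5)$. No efficient Pareto improving process, with fixed or varying weights, gives country 2 even 4% of this amount. Country 1 gains from every efficient step, and its gains exhaust the revenue. Theorem 4 still holds here, but its guarantee against $y$ is met through country 1.

### 3.3 Pareto improvement in rounds of finite size

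Actual negotiations take finite steps. Let $x_0=0,x_1,\dots,x_J$ be points of $X$, with $\delta_k=|x_{k+1}-x_k|>0$. We call this a sequence of *$W$-rounds* if each $x_{k+1}$ maximizes $W(u(z)-u(x_k))$ over the $z\in X$ with $u(z)\ge u(x_k)$ and $|z-x_k|\le\delta_k$.

For $W=N_\lambda$, each round is a weighted Nash bargain with the previous agreement as the disagreement point. For $n=1$, it is a step of the ball-proximal method of [9].

**Corollary 11** *Inequalities (4) and (5) hold for any sequence of $W$-rounds, with $T=\sum_k\delta_k$ and with $x_J$ in place of $x(T)$.*

**Proof.** Let $y\in X$ satisfy $|y|\le R$ and $u(y)\gg u(x_J)$. Put $w_k=W(u(y)-u(x_k))>0$. Fix $k$, and write $d=(x_{k+1}-x_k)/\delta_k$ and $\beta=W(u(x_{k+1})-u(x_k))$.

For $0<\varepsilon<1$, let $z=x_{k+1}+\varepsilon(y-x_{k+1})$. Concavity and superadditivity give $W(u(z)-u(x_k))\ge\beta+\varepsilon w_{k+1}>\beta$. So $|z-x_k|>\delta_k$. Moving $z$ back towards $x_k$ until it lies at distance $\delta_k$, and using concavity again, we get

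$$
\beta+\varepsilon w_{k+1}\le\beta\,|z-x_k|/\delta_k.
$$

Letting $\varepsilon\to0$ yields $w_{k+1}\le(\beta/\delta_k)\,d\cdot(y-x_{k+1})$. In particular, $d\cdot(y-x_{k+1})>0$. By superadditivity, the slope $p=(w_k-w_{k+1})/\delta_k$ is at least $\beta/\delta_k$.

Join the points $x_k$ by segments traversed at unit speed, and interpolate the $w_k$ linearly. At the point $x$ lying a distance $\tau$ before $x_{k+1}$,

$$
w=w_{k+1}+p\tau\le p\,[d\cdot(y-x_{k+1})+\tau]=p\,d\cdot(y-x).
$$

With $\rho=|y-x|$, this says $w\le(-w')(-\rho\rho')$, as in (7). Lemma 2 gives (5), and (4) follows as before. ■
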